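# One Head Is Almost as Good as Many: Simulating Small Transformers with a Large One

Claude

*Autonomous unpublished manuscript*

## Abstract

Yu and Alman showed that an attention head of length $N$ can be simulated by $O((N/M)^2)$ heads of length $M$. In the other direction, they showed that it can simulate $N/M$ such heads. How many small heads is one large head worth?

We answer this question at every width, up to a subpolynomial factor. A head that is $n$ times longer and $w$ times wider simulates $n\cdot\min(n,w)^{1-o(1)}$ independent small heads in one call, using only concatenation, padding and a final division. In particular, an $H$-head attention layer can be computed by a single head that is $(1+o(1))\sqrt H$ times longer and $H^{1/2+o(1)}$ times wider than each of its heads. We prove a limit of $O(n\cdot\min(n,w))$ heads for a much larger class of simulations. We then show that the loss cannot be reduced to a constant: if $w=O(n)$, only $o(n^2)$ heads can be simulated, even with linear coding of the queries, arbitrary preprocessing of keys and values, and unbounded weights. The proof rests on a linear-algebraic extension of the Ruzsa–Szemerédi theorem.

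## 1 Introduction

Transformers [VSP+17] run attention heads of many different shapes, and it is useful to know when one shape can stand in for another. Yu and Alman [YA25] studied this question by treating a transformer of one fixed shape as an oracle and counting calls to it. They proved that $O((N/M)^2)$ calls of length $M$ simulate a head of length $N$. They also proved a converse: one call of length $O(N)$ simulates $N/M$ independent heads of length $M$.

These two results are far from inverse to each other. If we cut a large head into small ones and pack them back, one large call becomes about $N/M$ large calls. The packing uses only the diagonal blocks of the attention matrix, so nearly all of the $N^2$ scores are discarded. This leads to our questions:

> *Can one large head use all of its scores to simulate independent small heads? How wide must it be to do so?*

Suppose the small heads have length $M$ and width (head dimension) $d$, and the large head has length $N=nM$ and width $D=wd$. Two counts suggest what to expect. The large head computes $N^2$ scores and a small head needs $M^2$, which suggests at most $n^2$ small heads. The large head reads $ND$ query entries and a small head supplies $Md$, which suggests at most $nw$. The obvious way to use off-diagonal blocks gives every block its own coordinates. It needs $w\approx n^2$ to reach $n^2$ heads, and at smaller widths it reaches only about $n\sqrt w$.

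We show that both counts can be met together up to a subpolynomial factor. We also show that they cannot be met together up to a constant factor. Both facts come from the theory of graphs that decompose into few induced matchings, and neither uses a complexity assumption. The results concern what one call can express. They do not reduce the number of floating-point operations.

### 1.1 Computational Model for Simulating Small Transformers

There are $H$ small heads. Head $h$ has queries, keys and values $q_{h,i},k_{h,i},v_{h,i}\in\mathbb R^d$ for $i\in[M]$. As in [YA25, Theorem 4.2], these are computed beforehand by small matrix multiplications. We write $q,k,v\in\mathbb R^{HMd}$ for the lists of all of them. Throughout, $M\ge2$ and $n=N/M\ge 2$ are integers.

A *scheme* has three steps.

1. It forms large queries $Q_1,\dots,Q_N\in\mathbb R^D$, each an affine function of $q$. It forms large keys $K_1,\dots,K_N\in\mathbb R^D$, each an arbitrary function of $k$. It forms large values $V_1,\dots,V_N\in\mathbb R^D$, each an arbitrary function of $(k,v)$.
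2. It calls the large head once and receives output rows $O_1,\dots,O_N$.
3. For each small query $x=(h,i)$ it returns $\gamma_x(q,k)\cdot\psi_x(O_{r(x)})$. Here $r(x)$ is a fixed row, $\psi_x:\mathbb R^D\to\mathbb R^d$ is affine, and $\gamma_x$ is an arbitrary scalar function.

The large head *simulates* $H$ small heads if, for every $\varepsilon>0$, some scheme has entrywise error at most $\varepsilon$ on all inputs with entries in $[-1,1]$. The *capacity* $\mathrm{cap}=\mathrm{cap}(N,D;M,d)$ is the largest such $H$.

We make the model generous for the sake of the impossibility results. A scheme may mix tokens and heads freely, and its coefficients may grow without bound as $\varepsilon\to0$. The scalar $\gamma_x$ allows any renormalization. Some restriction on step 3 is necessary, since otherwise a scheme could hide all keys and values in the digits of one real number and do the attention in the decoder. Our impossibility results make no claim about other decoders, nonlinear query encoders, or a fixed error level.

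Our constructions need very little of this freedom. They concatenate vectors, pad them with constants, and divide by one output coordinate. For inputs bounded by $\mathrm{poly}(N)$ and $d\le\mathrm{poly}(N)$, constants of size $\mathrm{poly}(N)$ give additive error $2^{-N}$. As in the proofs of [YA25], the oracle itself is evaluated exactly.

### 1.2 Main Results

**One large head simulates nearly as many small heads as counting allows.** Let $m=\min(n,w)$.

**Theorem 1.1 (Theorem 3.3).** *If $w\ge4$, then $\mathrm{cap}\ge nm\cdot 2^{-O(\sqrt{\log m})}$. If $w\ge n^{1+\alpha}$ for a fixed $\alpha>0$, then $\mathrm{cap}\ge(1-o(1))n^2$ as $n\to\infty$.*

Thus the $H$ heads of an attention layer can be evaluated by one head of length $(1+o(1))\sqrt H\,M$ and width $H^{1/2+o(1)}d$. This head computes asymptotically the same number of scores as the layer. It is also much narrower than the layer, whose total width is $Hd$.

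**The two counts are real limits.** The counting argument above is only a heuristic, because a scheme could rely on cancellation between huge terms. We prove that this does not help.

**Theorem 1.2 (Theorem 4.2).** $\mathrm{cap}\le n\cdot\min\big(\frac{N-1}{M-1},\,w\big)\le 2nm$.

So the converse of [YA25] is optimal up to a constant at width $O(d)$. Beyond that, the capacity grows almost linearly with the width until it saturates near $n^2$.

**The two limits cannot be reached together.** One might hope that a better code removes the subpolynomial loss in Theorem 1.1. Our main technical result rules this out.

**Theorem 1.3 (Theorem 5.2).** *For all $\delta\in(0,1)$ and $C\ge1$ there is an $n_0$ such that $\mathrm{cap}\le\delta n^2$ whenever $n\ge n_0$, $M\ge n_0d$ and $w\le Cn$.*

At $w=n$, as $n$ and $M/d$ grow, the capacity is therefore $n^{2-o(1)}$ and also $o(n^2)$. A simulation of many heads by one can have constant overhead in the number of scores, or in the input size, but not in both (Corollary 5.3).

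### 1.3 Related Work

**Trading heads for other resources.** The closest work is [YA25], which separates small instances by appending tags that make their cross scores very negative. We use this idea separately in each block of coordinates. It is standard that $H$ heads can be replaced by $H$ single-head layers [Y+25, Section 5.5]. When the token sequence is held fixed, additional heads can be necessary [RST26, HX26]. Our simulation avoids such separations by rearranging the tokens into a longer sequence. Saha, Xu, Ye and Yu [SXYY26] prove direct-sum lower bounds on the time needed to evaluate many heads. Their bounds concern running time, rather than the shape of a single simulating head.

**Induced matchings.** Ruzsa and Szemerédi [RS78] proved that a union of $O(n)$ induced matchings on $n$ vertices has $o(n^2)$ edges. They used Behrend's sets [Beh46] to show that it can have $n^{2-o(1)}$ edges. We use their graphs, together with those of Fischer et al. [FLN+02] and of Alon, Moitra and Sudakov [AMS13]. None of these graphs is new here. Induced matchings have been used to let many users share one resource in communication networks [BLM93] and in coded caching [STD17].

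**Independent products inside a matrix product.** Extracting independent scalar products from a matrix product by setting variables to zero is closely tied to the Ruzsa–Szemerédi problem; see [AB23]. Strassen [Str87] showed that an $n\times n$ matrix product yields about $3n^2/4$ independent products in a limit, if every output entry may be rescaled by its own factor. Attention does not allow this, because the scores are exponentiated before we see them. Lemma 5.1 shows that without the rescaling only $o(n^2)$ products fit, even with arbitrary linear encodings and limits. Its proof follows the regularity method of [RS78], and adds an extremal choice of lattice in the spirit of Harder and Narasimhan [HN75].

## 2 Preliminaries

### 2.1 Transformers

The output of small head $h$ at position $i$ is
$$\mathrm{Attn}_{h,i}=\frac{\sum_{j=1}^M\exp(\langle q_{h,i},k_{h,j}\rangle)\,v_{h,j}}{\sum_{j=1}^M\exp(\langle q_{h,i},k_{h,j}\rangle)}.$$
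The rows $O_r$ are defined in the same way from $Q_r,K_s,V_s$. The large head can be realized as a single-layer, single-head transformer of embedding dimension $3D$. Its $r$-th token is $(Q_r,K_r,V_r)$, and its weight matrices are coordinate projections.

### 2.2 Induced matchings and regularity

We view a bipartite graph as a set $G$ of (row, column) pairs. A matching in $G$ is *induced* if $G$ has no other edge between its endpoints. Let $\mathrm{RS}(n,u)$ be the largest size of a graph $G\subseteq[n]\times[n]$ whose edges can be colored with $u$ colors so that every color class is an induced matching.

A pair $(I,J)$ of row and column sets is *$\kappa$-regular* if the edge density of $(I',J')$ is within $\kappa$ of that of $(I,J)$ for all $I'\subseteq I$, $J'\subseteq J$ with $|I'|\ge\kappa|I|$ and $|J'|\ge\kappa|J|$.

**Lemma 2.1 (Regularity lemma [Sze78]).** *For every $\kappa>0$ there is a $p$ with the following property. For any $G\subseteq[N]\times[N]$, the rows and the columns can each be partitioned into at most $p$ parts so that $\sum|I||J|\le\kappa N^2$, where the sum is over the pairs of parts that are not $\kappa$-regular.*

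### 2.3 Notation

We use $x=(h,i)$ for a small query, $y=(h,j)$ for a small key, $r$ for a large query (a row), and $s$ for a large key (a column). For a vector $\xi$ made of blocks of length $d$, we write $\xi_x$ for block $x$. We omit the index of a sequence of schemes or matrices, and $\to$ denotes convergence along the sequence.

Sections 3 to 5 give the statements and the main ideas. The appendices contain all remaining proofs.

## 3 One call suffices for nearly quadratically many heads

**Lemma 3.1.** *A head of length $nM$ and width $u(d+3)$ simulates $\mathrm{RS}(n,u)$ small heads, using only concatenation, padding and division.*

*Proof Sketch.* Split the tokens into $n$ groups and the coordinates into $u$ slots. An edge $(a,b)$ of color $c$ represents one small head. Its queries go to slot $c$ of group $a$, and its keys and values go to slot $c$ of group $b$.

Each group may fill many slots. However, the color classes are induced, so $c$ is the only slot filled by both $a$ and $b$. Block $(a,b)$ of the score matrix therefore holds exactly the scores of this head. A tag suppresses the other heads that write to slot $c$, and a constant $1$ appended to the values recovers the normalizer. ∎

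For example, take the edges $(a,b)\in[3]\times[3]$ with $a\ne b$, colored by the set $\{a,b\}$. This packs six heads into three groups and three slots. In general we use the following known graphs.

**Lemma 3.2 ([RS78], [AMS13], [FLN+02]).**

1. *$\mathrm{RS}(n,u)\ge n\ell\cdot2^{-O(\sqrt{\log\ell})}$, where $\ell=\min(n,u)$.*
2. *For fixed $\alpha>0$ and $u\ge n^{1+\alpha}$, we have $\mathrm{RS}(n,u)=(1-o(1))n^2$.*
3. *There is a $c>0$ such that $\mathrm{RS}(n,u)=\Omega(nu)$ for large $n$ and $u\le n^{c/\log\log n}$.*

**Theorem 3.3.** *Let $w\ge4$ and $m=\min(n,w)$. Then $\mathrm{cap}\ge nm\cdot2^{-O(\sqrt{\log m})}$. If $w\ge n^{1+\alpha}$ for a fixed $\alpha>0$, then $\mathrm{cap}\ge(1-o(1))n^2$. If $n$ is large and $w\le n^{c/\log\log n}$, then $\mathrm{cap}=\Omega(nw)$.*

*Proof.* Take $u=\lfloor D/(d+3)\rfloor$, so that $w/8\le u\le w$. Fill unused coordinates with zeros, and apply Lemmas 3.1 and 3.2. For the second claim, use $\alpha/2$ in Lemma 3.2. ∎

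Lemma 3.1 also holds when the large and small heads are all causal, with length $2nM$ in place of $nM$. See Appendix A.

## 4 Scores and input size limit every simulation

A scheme is only required to approximate the outputs of the small heads. We show that it must nevertheless reproduce each of their scores, up to the shift that softmax ignores.

**Lemma 4.1.** *Suppose the large head simulates $H$ small heads. Then there are indices $r(x),s(x,j)\in[N]$ and a sequence of matrices $A_r,B_s\in\mathbb R^{D\times HMd}$ such that, for all $x=(h,i)$, $j\in[M]$ and $q,k\in\mathbb R^{HMd}$,*
$$\big\langle A_{r(x)}q,\ (B_{s(x,j)}-B_{s(x,1)})k\big\rangle\ \to\ \langle q_x,\ k_{h,j}-k_{h,1}\rangle.\tag{1}$$

*Proof Sketch.* Scale all queries by $t\in[0,1]$. Up to a common factor, the outputs become sums of exponentials in $t$, with frequencies given by the large scores. If a ratio of two such sums converges to $e^{at}$, then some difference of frequencies converges to $a$. A pigeonhole argument makes the indices independent of the input and replaces the key encoders by linear ones. ∎

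**Theorem 4.2.** $\mathrm{cap}\le n\cdot\min\big(\frac{N-1}{M-1},\,w\big)\le2n\min(n,w)$.

*Proof.* Fix a row $r$, and let $z$ be the number of small queries $x$ with $r(x)=r$.

For these $x$ and for $j\ge2$, the bilinear forms on the left of (1) lie in the span of the $N-1$ forms $\langle A_rq,(B_s-B_1)k\rangle$. Their $z(M-1)$ limits are linearly independent, and linear independence is an open condition. Hence $z(M-1)\le N-1$.

Next, place the $z$ matrices $A_r^\top(B_{s(x,2)}-B_{s(x,1)})$ side by side. The result has rank at most $D$, and its limit has rank $zd$. Hence $z\le w$.

Summing over the $N$ rows bounds the total number $HM$ of small queries and gives the first inequality. The second follows from $M\ge 2$. ∎

## 5 Constant overhead is impossible

For the schemes of Lemma 3.1, Theorem 1.3 is the Ruzsa–Szemerédi theorem. A general scheme has no slots, and unwanted terms may cancel or vanish only in the limit. We therefore need the following extension.

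**Lemma 5.1 (Linear Ruzsa–Szemerédi theorem).** *For all $\delta\in(0,1)$ and $C\ge1$ there is an $n_1$ such that the following holds for all positive integers $N,M,D,d$ with $N\ge n_1M$ and $D\le CdN/M$.*

*Let every edge $e$ of $G\subseteq[N]\times[N]$ carry labels $x(e)\in\mathcal X$ and $y(e)\in\mathcal Y$ from finite sets. Assume that no $x$-label occurs more than $M$ times in a row, and no $y$-label occurs more than $M$ times in a column. Suppose that a sequence of linear maps $A_r:(\mathbb R^d)^{\mathcal X}\to\mathbb R^D$ and $B_s:(\mathbb R^d)^{\mathcal Y}\to\mathbb R^D$ satisfies*
$$\langle A_r\xi,B_s\eta\rangle\to\langle\xi_{x(e)},\eta_{y(e)}\rangle\qquad\text{for all }e=(r,s)\in G\text{ and all }\xi,\eta.$$
*Then $|G|\le\delta N^2$.*

To recover the classical theorem, take $M=d=1$ and label each edge by itself. Let $A_r$ and $B_s$ send each incident edge to the coordinate given by its color.

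*Proof Sketch.* Suppose first that the limits are equalities, and take a regular partition. For each part we choose a *core* subspace of $\mathbb R^D$ with two properties. It contains most of the image of a typical map $A_r$ or $B_s$ in the part. It is also almost spanned by its intersections with a constant number of these images.

By the first property, some dense regular pair has cores whose pairing has rank $\Omega(dN/M)$. By the second property and regularity, a constant number of rows almost span their core and have a common neighbor that sees a constant fraction of this rank. Every edge contributes rank at most $d$, so the rank is $O(d)$. This is a contradiction for large $N/M$.

To handle limits, we run the same argument with lattices over a power series ring in place of subspaces. ∎

**Theorem 5.2.** *For all $\delta\in(0,1)$ and $C\ge1$ there is an $n_0$ such that $\mathrm{cap}\le\delta n^2$ whenever $n\ge n_0$, $M\ge n_0d$ and $w\le Cn$.*

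*Proof Sketch.* Equation (1) involves two columns, while Lemma 5.1 needs one. We choose $O(n)$ anchor columns and restrict the small keys to a subspace on which these columns vanish. A constant fraction of the scores survive, and each now occupies a single cell. ∎

**Corollary 5.3.** *Fix $C\ge1$. If $H$ and $M/d$ are large enough, then no head with both $N^2\le C\cdot HM^2$ and $ND\le C\cdot HMd$ simulates $H$ small heads.*

*Proof.* Suppose that one does. Theorem 4.2 gives $H\le2n^2$, so $n$ is large and $w\le CH/n\le2Cn$. Theorem 5.2 with $\delta=1/(2C)$ then contradicts $H\ge n^2/C$. ∎

## A Missing Proofs in Section 3

**Proof of Lemma 3.1.** Take a graph attaining $H=\mathrm{RS}(n,u)$. We may assume $u\le n^2$. Number the edges by $h\in[H]$, and suppose that all input entries are bounded by $R\ge1$ in absolute value.

Index the large tokens by $[n]\times[M]$, and split the coordinates into $u$ slots of size $d+3$. If edge $h$ is $(a,b)$ and has color $c$, set
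$$\begin{aligned}
\text{slot }c\text{ of }Q_{(a,i)}&=(q_{h,i},\ 1,\ h,\ h^2),\\
\text{slot }c\text{ of }K_{(b,j)}&=(k_{h,j},\ -\lambda h^2,\ 2\lambda h,\ -\lambda),\\
\text{slot }c\text{ of }V_{(b,j)}&=(v_{h,j},\ 1,\ 0,\ 0),
\end{aligned}$$
where $\lambda>0$ is chosen below. All other slots are zero. No slot is assigned twice, because each color class is a matching. A slot that holds a query of head $h$ and a key of head $h'$ contributes
$$\langle q_{h,i},k_{h',j}\rangle-\lambda(h-h')^2$$
to the score.

Fix an edge $h=(a,b)$ of color $c$ and a position $i$. We output the first $d$ coordinates of slot $c$ of $O_{(a,i)}$, divided by the next coordinate. The divisor is positive and depends only on $(q,k)$, so this is a valid scheme. The normalizer of the large softmax cancels. What remains is a softmax average over the keys $(b',j)$ for which column $b'$ meets color $c$. There are two cases.

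- Suppose $b'=b$. If both $a$ and $b$ meet a color $c'$, then the edge $(a,b)$ has color $c'$, because that class is induced. So only slot $c$ contributes, and the score is exactly $\langle q_{h,i},k_{h,j}\rangle\ge-dR^2$.
- Suppose $b'\ne b$. Then slot $c$ of the key belongs to a head $h'\ne h$, so the score is at most $udR^2-\lambda$.

The output is therefore a convex combination of $\mathrm{Attn}_{h,i}$ and values of other heads. The latter have total weight at most $N\exp((u+1)dR^2-\lambda)$. Taking
$$\lambda=(u+1)dR^2+\ln(2RN/\varepsilon)$$
gives entrywise error at most $\varepsilon$ for any $\varepsilon\in(0,1)$. For $R,d\le\mathrm{poly}(N)$ and $\varepsilon=2^{-N}$, all constants are $\mathrm{poly}(N)$. ∎

For causal heads, use $2M$ consecutive blocks of $n$ tokens. Put the keys and values of position $i$ in block $2i-1$ and the queries of position $i$ in block $2i$. Set all remaining vectors to zero. Apart from tokens with zero values, a query of position $i$ now sees exactly the keys of positions $j\le i$. The same analysis applies.

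**Proof of Lemma 3.2.** We recall the constructions in the form needed here.

*Part 1.* If $\ell<3$, use a perfect matching. Otherwise let $g=\lfloor\ell/3\rfloor$. By [Beh46], there is a set $S\subseteq[g]$ of size $g\cdot2^{-O(\sqrt{\log g})}$ with no nontrivial three-term arithmetic progression. Join $a\in[g]$ to $b\in[2g]$ if $b-a\in S$, and give this edge the color $a+b\le3g$.

Suppose that $(a,b)$ and $(a',b')$ have the same color and that $(a,b')$ is an edge. Then $(b-a)+(b'-a')=2(b'-a)$, which forces $(a,b)=(a',b')$. So the color classes are induced matchings. Now take $\lfloor n/(2g)\rfloor$ disjoint copies with the same colors. This gives at least $n|S|/4$ edges.

*Part 2.* This is a variant of the geometric construction of [AMS13]. Fix an integer $p$ with $p^{\alpha/2}\ge2$, and let $g$ be least with $p^g\ge n$. Both sides of the graph are $[p]^g$. Join $a$ to $b$ if $\|b-a\|^2$ is within $g^{2/3}$ of its mean over all pairs. By Chebyshev's inequality, the density is $1-o(1)$.

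Say that distinct edges $(a,b)$ and $(a',b')$ with $a+b=a'+b'$ *conflict* if $(a,b')$ is an edge. This relation is symmetric because $b'-a=b-a'$. For conflicting edges, the parallelogram law gives
$$\|(b-a)-(b'-a')\|^2=2\|b-a\|^2+2\|b'-a'\|^2-4\|b'-a\|^2\le8g^{2/3}.$$
An edge is determined by its sum and its difference. So each edge has at most $(2g+1)^{8g^{2/3}}=2^{o(g)}$ conflicts. Greedy coloring splits the edges with a given sum into $2^{o(g)}$ induced matchings. In total we use at most $(2p)^g2^{o(g)}\le n^{1+\alpha}$ colors for large $n$. Restricting to $n$ random vertices on each side preserves the density in expectation.

*Part 3.* Fischer et al. [FLN+02] construct $n$-vertex graphs that are disjoint unions of $n^{\Omega(1/\log\log n)}$ induced matchings, each of size $\Omega(n)$. Keep $u$ of the matchings and pass to the bipartite double cover. ∎

## B Missing Proofs in Section 4

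In this appendix, limits are taken along a fixed nonprincipal ultrafilter on the sequence index. Thus every real sequence has a limit in $[-\infty,\infty]$, and a sequence with finitely many values may be treated as constant.

**Lemma B.1.** *Consider a sequence of tuples of real exponential sums $E_j(t)=\sum_{s=1}^Nc_{j,s}e^{\omega_st}$, $j\in[M]$. The coefficients and frequencies may both vary along the sequence. Suppose that $E_j/E_1\to e^{a_jt}$ uniformly on $[0,1]$ for every $j$. Then there are $s_1,\dots,s_M\in[N]$ with $\omega_{s_j}-\omega_{s_1}\to a_j$ for every $j$.*

*Proof.* Put $s$ and $s'$ in the same class if $\omega_s-\omega_{s'}$ has a finite limit. For each class $\Gamma$, let $\omega_\Gamma$ be the frequency of one fixed member. Discard the classes that contribute zero to the vector $E=(E_1,\dots,E_M)$. At least one class remains. Write the contribution of each remaining class as
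$$e^{\omega_\Gamma t+b_\Gamma}F_\Gamma(t),\qquad\text{where }\max_{t\in[0,1]}\|F_\Gamma(t)\|_\infty=1.$$

Each coordinate of $F_\Gamma$ solves the differential equation
$$\prod_{s\in\Gamma}\Big(\frac{d}{dt}-(\omega_s-\omega_\Gamma)\Big)f=0.$$
The coefficients of this equation converge. So its standard fundamental solutions converge uniformly on $[0,1]$ to those of the limiting equation, which are linearly independent. It follows that $F_\Gamma$ has bounded coefficients in this basis. Hence $F_\Gamma$ converges uniformly to a nonzero solution of the limiting equation.

For two distinct classes, the slopes of the lines $\omega_\Gamma t+b_\Gamma$ differ by an amount tending to $\pm\infty$. Their crossing point has a limit in $[-\infty,\infty]$. Choose a closed interval $T\subseteq[0,1]$ of positive length that avoids these finitely many limits. On $T$, the difference of any two of the lines tends uniformly to $+\infty$ or to $-\infty$. So one class $\Gamma$ dominates all others, and
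$$e^{-\omega_\Gamma t-b_\Gamma}E(t)\to F(t):=\lim F_\Gamma(t)\qquad\text{uniformly on }T.$$

The hypothesis now gives $F_j=e^{a_jt}F_1$ on $T$, and hence everywhere by analyticity. Since $F\ne0$, we have $F_1\ne0$. Each $F_j$ is a sum of polynomials times the exponentials $e^{\theta_st}$, where $s\in\Gamma$ and $\theta_s=\lim(\omega_s-\omega_\Gamma)$. Choose $s_1$ so that the frequency $\theta_{s_1}$ occurs in $F_1$. Then $\theta_{s_1}+a_j$ occurs in $F_j$, so it equals some $\theta_{s_j}$. ∎

**Proof of Lemma 4.1.** Take a sequence of schemes with errors tending to zero. We may treat the rows $r(x)$ as constant. Let $A_r$ be the linear part of $Q_r$.

**Step 1: A fixed input.** Fix $q,k\in[-1,1]^{HMd}$ and $x=(h,i)$. For $j\in[M]$ and $t\in[0,1]$, run the scheme on queries $tq$ and keys $k$. Choose values whose only nonzero entry is a $1$ in the first coordinate of $v_{h,j}$.

The first coordinate of the output for $x$ has the form $g(t)E_j(t)$. Here $g$ is $\gamma_x$ divided by the softmax normalizer of row $r(x)$, so it does not depend on $j$. The function $E_j$ is an exponential sum with frequencies $\omega_s=\langle A_{r(x)}q,K_s(k)\rangle$.

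The correct output is $e^{t\langle q_x,k_{h,j}\rangle}/\sum_le^{t\langle q_x,k_{h,l}\rangle}$, which is bounded away from zero on $[0,1]$. Hence $E_j/E_1\to e^{t\langle q_x,k_{h,j}-k_{h,1}\rangle}$ uniformly. Applying Lemma B.1 for every $x$ gives a map $s(\cdot,\cdot)$, depending on $(q,k)$, such that
$$\big\langle A_{r(x)}q,\ K_{s(x,j)}(k)-K_{s(x,1)}(k)\big\rangle\to\langle q_x,k_{h,j}-k_{h,1}\rangle\quad\text{for all }x,j.\tag{2}$$

**Step 2: All inputs.** There are only finitely many maps $s(\cdot,\cdot)$. For a fixed $k$ and a fixed map, the vectors $q\in\mathbb R^{HMd}$ that satisfy (2) form a linear subspace. Finitely many proper subspaces cannot cover a cube. So for each $k$, one map works for all $q$.

For the same reason, one map works for a set of vectors $k$ that spans $\mathbb R^{HMd}$. Choose a basis from this set, and let $B_s$ be the linear map that agrees with $K_s$ on the basis. Then (1) holds by linearity.

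Finally, (1) asserts the convergence of finitely many matrix entries, so it holds in the ordinary sense along a subsequence. ∎

## C Missing Proofs in Section 5

### C.1 Lattices and cores

Let $\mathfrak o=\mathbb R[[\tau]]$ be the ring of formal power series, and let $\mathbb F=\mathbb R((\tau))$ be its fraction field. A *lattice* is a finitely generated $\mathfrak o$-submodule of $\mathbb F^D$ that spans $\mathbb F^D$. The intersection of two lattices is a lattice. There is an integer-valued function $\mathrm{vol}$ on lattices such that $\mathrm{vol}(\Lambda)-\mathrm{vol}(\Lambda')$ is the length of $\Lambda/\Lambda'$ whenever $\Lambda'\subseteq\Lambda$.

For a finitely generated $\mathfrak o$-module $P$, let $\mu(P)=\dim_{\mathbb R}P/\tau P$. This is its least number of generators. We use the following standard facts about modules over the local principal ideal domain $\mathfrak o$.

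- For $U\subseteq P$, we have $\max(\mu(U),\mu(P/U))\le\mu(P)\le\mu(U)+\mu(P/U)$.
- If $P$ is torsion, it is a direct sum of $\mu(P)$ modules $\mathfrak o/\tau^a\mathfrak o$ with $a\ge1$. Hence the elements killed by $\tau$ form a space of dimension $\mu(P)$, and the dual $P^\vee=\mathrm{Hom}(P,\mathbb F/\tau\mathfrak o)$ is isomorphic to $P$.

**Lemma C.1 (Cores).** *Let $(L_r)_{r\in I}$ be a finite nonempty family of lattices, and let $\beta\in(0,1)$ be rational. There is a lattice $\Lambda$ such that:*

*(a) $\sum_r\mu\big(L_r/(L_r\cap\Lambda)\big)\le\beta|I|D$.*

*(b) For every surjective homomorphism $\pi$ from $\Lambda$ onto a module $Z$ with $\tau Z=0$, we have $\sum_r\dim\pi(L_r\cap\Lambda)\ge\beta|I|\dim Z$.*

*Proof.* Define
$$f(\Lambda)=\sum_r\mathrm{vol}(L_r\cap\Lambda)-\beta|I|\,\mathrm{vol}(\Lambda).$$
This function is bounded above, because $\mathrm{vol}(L_r\cap\Lambda)\le\beta\,\mathrm{vol}(\Lambda)+(1-\beta)\,\mathrm{vol}(L_r)$. Its values have a common denominator, so it has a maximizer $\Lambda$.

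The module $(L_r\cap\tau^{-1}\Lambda)/(L_r\cap\Lambda)$ consists of the elements of $L_r/(L_r\cap\Lambda)$ killed by $\tau$. Its length is therefore $\mu(L_r/(L_r\cap\Lambda))$. Also $\mathrm{vol}(\tau^{-1}\Lambda)=\mathrm{vol}(\Lambda)+D$. So (a) is the inequality $f(\tau^{-1}\Lambda)\le f(\Lambda)$.

The kernel of $\pi$ contains $\tau\Lambda$, so it is a lattice. Then (b) is the inequality $f(\ker\pi)\le f(\Lambda)$. ∎

### C.2 Proof of Lemma 5.1

Choose a rational $\beta$ with $0<\beta\le\delta/(32C)$, and an integer $t\ge1$ with $(1-\beta/2)^t\le\beta/4$. Put $\kappa=(\beta/2)(\delta/8)^t$, and let $p$ be given by Lemma 2.1. We assume $|G|>\delta N^2$ and prove that
$$N/M\le\frac{32pt}{\beta\delta}.$$
Any larger $n_1$ then satisfies the lemma.

**Step 1: Replacing limits by power series.** For every real $\varepsilon>0$, there are real matrices $A_r,B_s$ for which all coefficients of the forms
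$$\langle A_r\xi,B_s\eta\rangle-\langle\xi_{x(e)},\eta_{y(e)}\rangle,\qquad e=(r,s)\in G,$$
are at most $\varepsilon$ in absolute value. This is a first-order sentence about ordered fields. By the Tarski–Seidenberg transfer principle, it holds in every real closed field, including the field of real Puiseux series [BPR06, Chapter 2].

Apply it there with $\varepsilon$ a positive infinitesimal. The finitely many matrix entries are Laurent series in some root $\tau$ of the variable. Write $X=(\mathfrak o^d)^{\mathcal X}$ and $Y=(\mathfrak o^d)^{\mathcal Y}$. We obtain $\mathfrak o$-linear maps $A_r:X\to\mathbb F^D$ and $B_s:Y\to\mathbb F^D$ with
$$\langle A_r\xi,B_s\eta\rangle\equiv\langle\xi_{x(e)},\eta_{y(e)}\rangle\pmod{\tau\mathfrak o}\qquad(e=(r,s)\in G,\ \xi\in X,\ \eta\in Y).\tag{3}$$

Add unused labels to $\mathcal X$ and $\mathcal Y$, and let every $A_r$ and $B_s$ map the new coordinates onto $\tau^a\mathfrak o^D$. For large $a$, this preserves (3). So we may assume that $L_r=A_r(X)$ and $L'_s=B_s(Y)$ are lattices.

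**Step 2: Finding a good pair of parts.** Take the partition of Lemma 2.1. Apply Lemma C.1 to get a core $\Lambda_I$ for each row part $I$ and a core $\Lambda'_J$ for each column part $J$. For $r\in I$ and $s\in J$, let
$$X_r=\{\xi\in X:A_r\xi\in\Lambda_I\},\qquad Y_s=\{\eta\in Y:B_s\eta\in\Lambda'_J\}.$$

The image of $X_r$ in $X/\tau X$ has codimension
$$g_r=\mu(X/X_r)=\mu\big(L_r/(L_r\cap\Lambda_I)\big).$$
So we can mark $g_r$ scalar coordinates as *bad at $r$* in such a way that an element of $X_r$ can take any prescribed values modulo $\tau$ on the remaining *good* coordinates. By Lemma C.1(a),
$$\sum_rg_r\le\beta ND\le\beta CdN^2/M.$$
Define bad and good coordinates at each column in the same way.

Delete every edge whose $x$-label has more than $d/4$ bad coordinates at its row. At row $r$ this affects at most $4g_r/d$ labels, and hence at most $4Mg_r/d$ edges. Do the same for $y$-labels and columns. Together these steps delete at most $8\beta CN^2\le\delta N^2/4$ edges. Also delete the edges in irregular pairs and in pairs whose density in $G$ is below $\delta/4$. These number at most $\delta N^2/2$.

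More than $\delta N^2/4$ edges remain. So some column $s_0$ has at least $\delta N/(4p)$ remaining edges to one row part $I$. Among them we can choose
$$z\ge\frac{\delta N}{4pM}\tag{4}$$
edges with distinct $y$-labels. Let $J$ be the part containing $s_0$. In the original graph $G$, the pair $(I,J)$ is $\kappa$-regular and has density at least $\delta/4$.

Define the finitely generated torsion modules
$$P=\Lambda_I/\{u\in\Lambda_I:\langle u,\Lambda'_J\rangle\subseteq\tau\mathfrak o\},\qquad P'=\Lambda'_J/\{u'\in\Lambda'_J:\langle\Lambda_I,u'\rangle\subseteq\tau\mathfrak o\}.$$
The inner product embeds each of them in the dual of the other, so $\mu(P)=\mu(P')$. Call this number $\rho$. For $r\in I$, let $U_r\subseteq P$ be the image of $A_r(X_r)=L_r\cap\Lambda_I$. For $s\in J$, let $U'_s\subseteq P'$ be the image of $B_s(Y_s)$.

**Step 3: Proving $\rho\ge zd/2$.** Let $e=(r,s_0)$ be one of the $z$ chosen edges. Consider two subspaces of $\mathbb R^d$:

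- the subspace $\{\xi_{x(e)}\bmod\tau:\xi\in X_r\}$;
- the span of the coordinates of $y(e)$ that are good at $s_0$.

Both have dimension at least $3d/4$, so their intersection $F_e$ has dimension at least $d/2$.

Map $\eta\in Y_{s_0}$ to the tuple of linear functionals $\langle\,\cdot\,,\eta_{y(e)}\bmod\tau\rangle$ on the spaces $F_e$. The labels $y(e)$ are distinct and good coordinates can be prescribed freely. So this map is onto $\bigoplus_eF_e^*$.

By (3), the map vanishes whenever $B_{s_0}\eta$ has zero image in $P'$. It therefore factors through $U'_{s_0}$, and
$$\rho\ge\mu(U'_{s_0})\ge zd/2.\tag{5}$$

**Step 4: Proving $\rho\le4td/\beta$.** We use a simple averaging fact twice. If numbers in $[0,b]$ have average at least $\beta b$, then at least a $\beta/2$ fraction of them are at least $\beta b/2$.

First apply Lemma C.1(b) to $\Lambda'_J\to P'/\tau P'$. It shows that the set
$$J_0=\{s\in J:\mu(U'_s)\ge\beta\rho/2\}$$
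has size at least $\beta|J|/2$.

Next, for any submodule $U\subseteq P$, apply Lemma C.1(b) to $\Lambda_I\to P/(U+\tau P)$. It shows that at least $\beta|I|/2$ rows $r\in I$ satisfy
$$\mu\big(P/(U+U_r)\big)\le(1-\beta/2)\,\mu(P/U).\tag{6}$$

We now choose rows $r_1,\dots,r_t\in I$ and sets $J_0\supseteq J_1\supseteq\dots\supseteq J_t$ with $|J_l|\ge(\delta/8)^l\beta|J|/2$. At step $l$ we have $|J_{l-1}|\ge\kappa|J|$. By regularity and $\kappa\le\delta/8$, fewer than $\kappa|I|$ rows have fewer than $(\delta/8)|J_{l-1}|$ neighbors in $J_{l-1}$. Since $\kappa\le\beta/2$, some row $r_l$ has at least this many neighbors and also satisfies (6) for $U=U_{r_1}+\dots+U_{r_{l-1}}$. Let $J_l$ be the set of its neighbors in $J_{l-1}$.

Put $U=U_{r_1}+\dots+U_{r_t}$. Then $\mu(P/U)\le(1-\beta/2)^t\rho\le\beta\rho/4$.

Take any $s\in J_t$. It is adjacent in $G$ to all of $r_1,\dots,r_t$. Let $W\subseteq U'_s$ be the image of
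$$\{\eta\in Y_s:\ \eta_{y(r_l,s)}\equiv0\pmod\tau\ \text{ for all }l\in[t]\}.$$
This imposes $td$ scalar conditions modulo $\tau$, so $\mu(U'_s/W)\le td$. By (3), $W$ annihilates $U$. Hence $W$ embeds in $(P/U)^\vee$, and $\mu(W)\le\beta\rho/4$. Since $s\in J_0$,
$$\beta\rho/2\le\mu(U'_s)\le td+\beta\rho/4.$$
Thus $\rho\le4td/\beta$. Together with (4) and (5), this gives $N/M\le32pt/(\beta\delta)$. ∎

### C.3 Proof of Theorem 5.2

Let $n_0$ be the larger of $24C/\delta$ and the constant $n_1$ of Lemma 5.1 for $(\delta/8,C)$. Suppose that $H>\delta n^2$ heads are simulated. Take the indices and matrices of Lemma 4.1. For each $x$, the columns $s(x,1),\dots,s(x,M)$ are distinct, because the limits in (1) are distinct.

**Step 1: Choosing anchors.** Call a position $j$ *early* if $j\le M/2$, and *late* otherwise. Each $x$ has $\lfloor M/2\rfloor\ge M/3$ columns $s(x,j)$ with $j$ early. These form at least a $1/(3n)$ fraction of all columns. So $3n$ independent random columns miss them all with probability at most $1/e$.

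Hence there is a set $S_0$ of at most $3n$ columns for which at least half of the small queries are *anchored*. Here $x$ is anchored if $s(x,j_0)\in S_0$ for some early $j_0$.

**Step 2: Making the anchors vanish.** Set $k_{h,j}=0$ for all $h$ and all early $j$, and impose the equations $B_sk=0$ for $s\in S_0$. This is a linear system in the late coordinates, of some rank $g\le3nD\le3Cn^2d$.

Choose $g$ independent equations. In them, choose a $g\times g$ minor of largest absolute value, and call its coordinates *pivots*. By Cramer's rule, the pivots are linear functions of the other late coordinates with coefficients in $[-1,1]$. Pass to a subsequence on which the set of pivots is constant.

Let $\mathcal Y$ be the set of late key indices $(h,j)$ that contain no pivot. For $\eta\in(\mathbb R^d)^{\mathcal Y}$, let $\iota(\eta)$ be the solution that agrees with $\eta$ on $\mathcal Y$ and is zero on all other non-pivot coordinates. The linear maps $\iota$ are bounded uniformly along the sequence.

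Let $x=(h,i)$ be anchored at $j_0$, and let $y=(h,j)\in\mathcal Y$. Subtract (1) for $j_0$ from (1) for $j$, and substitute $k=\iota(\eta)$. The substitution is valid because bilinear forms converge uniformly on bounded sets. Since $B_{s(x,j_0)}k=0$ and $k_{h,j_0}=0$, we get
$$\big\langle A_{r(x)}q,\ B_{s(x,j)}\,\iota(\eta)\big\rangle\to\langle q_x,\eta_y\rangle.\tag{7}$$

**Step 3: Counting edges.** For every such pair $(x,y)$, put the edge $(r(x),s(x,j))$ in $G$ and give it the labels $x$ and $y$. Different pairs have different limits in (7), so they give different edges. Every label is used at most $M$ times.

There are at least $HM/2$ anchored queries and at least $M/2$ late positions. Each pivot excludes at most $M$ pairs. Therefore
$$|G|\ \ge\ \frac{HM^2}{4}-3Cn^2dM\ >\ \Big(\frac\delta4-\frac{3Cd}{M}\Big)N^2\ \ge\ \frac\delta8N^2,$$
where the last step uses $M\ge n_0d$. This contradicts Lemma 5.1 for the maps $A_r$ and $B_s\circ\iota$. ∎
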